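\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\sq}[1]{\mathsf{#1}}

\title{An Improved Scheduling Algorithm for the Traveling Tournament Problem\\ with Maximum Trip Length Two in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Traveling Tournament Problem with maximum trip length two (TTP-2) asks for a double round-robin tournament of least total travel in which no team plays three home games or three away games in a row. When the number $n$ of teams is a multiple of four, the best published approximation factor is $1+3/n-O(n^{-2})$. For such $n$, and for venues in the plane or in any metric space of fixed doubling dimension, we give a deterministic polynomial-time algorithm with factor $1+\frac{1}{2n}+o(\frac1n)$. The guarantee holds against the standard lower bound, and against that bound the constant $\frac12$ is best possible. If the venues are in the plane and the largest distance is at most a constant times the average distance, the factor is $1+O(n^{-3/2}\log^2 n)$. The results are asymptotic in $n$.
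\end{abstract}

\section{Introduction}

In a double round-robin tournament every team visits every other team once. A team saves travel by calling on two nearby opponents in one trip. It can only do so when these opponents are at home on the right days, and they have trips of their own to arrange. The Traveling Tournament Problem asks for the best way of settling these conflicts. Its version with at most $k$ consecutive home games and at most $k$ consecutive away games is called TTP-$k$.

For $k=2$ the best itinerary of a single team is easy to compute, and the question is how much is lost when all itineraries must fit into one calendar. The published guarantees allow a loss of several average distances per team. We show that most of the loss can be confined to games between neighbors. This helps when the venues lie on a map, since most teams then have close neighbors. The few teams that lie far from everybody else need a separate construction.

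\subsection{Problem Definition}

An instance of \textbf{TTP-2} consists of $n$ teams and symmetric distances $d(x,y)\ge 0$ between their venues, satisfying the triangle inequality. Throughout, $n$ is divisible by $4$. A schedule gives each team one game on each of $2(n-1)$ days, subject to the following.
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt]\setlength\itemsep{-0.2em}
\item[\underline{Constraint 1}:] Every team visits every other team exactly once.
\item[\underline{Constraint 2}:] Two teams never meet on two consecutive days.
\item[\underline{Constraint 3}:] A team starts and ends at home, and moves directly from each venue to the next.
\item[\underline{Constraint 4}:] No team has three consecutive home games or three consecutive away games.
\end{enumerate}
The total distance traveled is to be minimized.

\subsection{Previous Work}

The Traveling Tournament Problem was formulated by Easton, Nemhauser and Trick \cite{ENT}, and a recent survey is \cite{survey}. The case $k=2$ goes back to Campbell and Chen \cite{CC}, who gave the lower bound $\LB$ of Section~\ref{sec:lb}. For $n$ divisible by $4$, Thielen and Westphal \cite{TW} obtained the factor $1+\frac{16}{n}$, and Xiao and Kou \cite{XK} lowered it to $1+\frac2n+\frac2{n-2}$. Chatterjee and Roy \cite{CR} gave the factor
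\[
1+\frac{\lceil\log_2\frac n4\rceil+4}{2(n-2)},
\]
which is smaller than that of \cite{XK} for $n\le 32$. Their algorithm is stated geometrically, using midpoints of venues. The best published factors known to us are those of Zhao and Xiao \cite{ZX}: $1+\frac3n-O(n^{-2})$ for $n\equiv0\pmod 4$ and $1+\frac5n-O(n^{-2})$ for $n\equiv 2\pmod4$, in any metric. The second case is also treated in \cite{Im,KT}.

We use several ideas from these papers. Treating the edges of a minimum perfect matching as units that play super-matches is common to all of them. The division into logarithmically many rounds by halving, and the grouping of nearby pairs, are as in \cite{CR}; a divide-and-conquer scheme also appears in \cite{ZX}. Extra travel between consecutively numbered teams is estimated in \cite{Im,KT}. Our lower bounds are quantitative forms of the observation in \cite{TW} that $\LB$ cannot in general be attained.

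\subsection{Our Result}

Let $n$ be a sufficiently large multiple of $4$. Suppose the instance has dimension at most $p$ in the sense of Definition~\ref{def:dim}, where $p\ge2$. This covers $\mathbb R^p$ with any norm and all metrics of doubling dimension at most $p$. We give a deterministic polynomial-time algorithm with approximation factor
\[
1+\frac1{2n}+O\!\left(p\,n^{-1-1/(5p)}\log^2 n\right)
\]
(Theorem~\ref{thm:main}). For fixed $p$ this lowers the coefficient of $1/n$ from $3$ to $\frac12$. If the largest distance is $\sigma$ times the average distance, the factor is also at most
\[
1+O\!\left(p\,\sigma^{1/p}\,n^{-1-1/p}\log^2 n\right)
\]
(Theorem~\ref{thm:spread}). Both guarantees hold against $\LB$. Against $\LB$, neither the constant $\frac12$ nor the planar exponent $\frac32$ can be improved (Theorem~\ref{thm:tight}).

Both factors come from an additive bound that holds in every metric (Theorem~\ref{thm:add}). We do not claim a better worst-case factor for metrics of unrestricted dimension. The implied constants are absolute but large, and we make no claim for leagues of realistic size.

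\section{Preliminaries}

\subsection{Definitions and Notations}

Let $W_x=\sum_y d(x,y)$ and $W_t=\frac12\sum_xW_x$. Fix a minimum weight perfect matching of the teams, of weight $W_m$. Its edges are called \emph{pairs}. Let $o$ be a team for which $W_o$ is least, and put $\Delta=W_o$ and $\rho_x=d(o,x)$. The \emph{radius} of a pair $\{x,y\}$ is $\rho_x+\rho_y$, so the radii add up to $\Delta$. We may assume $\Delta>0$.

\begin{definition}\label{def:dim}\textbf{Dimension:}
An instance has dimension at most $p$, where $p\ge2$, if among any $i\ge2$ teams lying within distance $R$ of some team, two are within distance $4R\,i^{-1/p}$ of each other.
\end{definition}

In a normed space $\mathbb R^p$, let $\delta\le 2R$ be the least distance among the $i$ teams. Comparing volumes gives $i(\delta/2)^p\le(R+\delta/2)^p\le(2R)^p$, so the condition holds. It also holds if every ball can be covered by $2^p$ balls of half the radius. Indeed, for the largest $j$ with $2^{pj}<i$, two of the teams share a ball of radius $2^{-j}R\le 2Ri^{-1/p}$.

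\begin{definition}\textbf{Trips and links:}
A trip is a maximal run of away games of one team. The link of a trip with two hosts $y,z$ is the edge $yz$. The link of a trip of $x$ with one host $y$ is the edge $xy$. A trip is good if its link is a pair, and bad otherwise.
\end{definition}

We use two standard facts about bipartite graphs. By K\H onig's theorem, a regular one splits into perfect matchings. By Hall's theorem, one with $N$ vertices on each side and minimum degree at least $N/2$ has a perfect matching. In both cases the matchings can be found in polynomial time.

\subsection{A Simple Lower Bound for TTP-2}\label{sec:lb}

Team $x$ travels exactly $W_x$ plus the total length of its links. These links cover every other team once and cover $x$ an odd number of times. They can therefore be shortcut to a perfect matching, and their length is at least $W_m$. This gives the lower bound \cite{CC}
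\[
\LB=2W_t+nW_m\ \ge\ n\Delta .
\]
The good trips of one team have distinct pairs as links. Hence every schedule satisfies
\begin{equation}\label{eq:bad}
\text{total travel}\ \le\ \LB+(\text{total length of the links of bad trips}).
\end{equation}

\section{Design of Schedule}\label{sec:design}

Consider the complete graph whose vertices are the pairs. An edge stands for the eight games between its two pairs. A \emph{level} is a perfect matching of a set of pairs. The games are arranged in blocks called \emph{super-matches}, of five types. We write $u\to v$ when $u$ visits $v$, and $\sq H$ and $\sq A$ for home and away games. The \emph{role} of a pair in a block is the set of home-away sequences of its two teams. The \emph{mirror} of a block is obtained by reversing the order of the days and exchanging the two teams of every pair.

\medskip\noindent\textbf{Type-I and Type-II:} These take four days and are played by pairs $\{a,b\}$ and $\{x,y\}$.
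\[
\begin{array}{c|ll|ll}
&\multicolumn{2}{c|}{\text{Type-I}}&\multicolumn{2}{c}{\text{Type-II}}\\\hline
T_1& x\to a& b\to y& x\to a& b\to y\\
T_2& x\to b& a\to y& x\to b& y\to a\\
T_3& y\to b& a\to x& y\to b& a\to x\\
T_4& y\to a& b\to x& a\to y& b\to x
\end{array}
\]
In Type-I the sequences of $a,b,x,y$ are $\sq{HAAH},\sq{AHHA},\sq{AAHH},\sq{HHAA}$. We name the two roles
\[
\alpha=\{\sq{HAAH},\sq{AHHA}\},\qquad \beta=\{\sq{AAHH},\sq{HHAA}\}.
\]
In Type-II the sequences are $\sq{HHAA},\sq{AHHA},\sq{AAHH},\sq{HAAH}$. Its mirror has the sequences of the penultimate super-game of \cite{ZX}. In both types, each of $x,y$ visits $a$ and $b$ on consecutive days.

\medskip\noindent\textbf{Type-III:} This is the six-day block of \cite{CR}, with its teams paired differently. It contains all twelve games among $\{a,b\}$ and $\{x,y\}$.
\[
\begin{array}{cccccc}
T_1&T_2&T_3&T_4&T_5&T_6\\\hline
a\to b&a\to x&y\to a&x\to a&a\to y&b\to a\\
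x\to y&y\to b&b\to x&b\to y&x\to b&y\to x
\end{array}
\]
On $T_1$ and on $T_6$, each pair has one team at home and one away.

\medskip\noindent\textbf{Type-IV:} This is played by four pairs $C=\{a,b\}$, $X=\{x,y\}$, $C'=\{a',b'\}$, $X'=\{x',y'\}$.
\[
\begin{array}{c|llll}
T_1& x\to a& b\to y& x'\to a'& b'\to y'\\
T_2& x\to b& x'\to b'& a\to a'& y'\to y\\
T_3& a\to b'& a'\to b& y'\to x& y\to x'\\
T_4& b\to x& b'\to x'& a'\to a& y\to y'
\end{array}
\]
The unprimed teams have their Type-I sequences and the primed teams have their Type-II sequences. The teams $a,b,x,y$ visit the pairs $C',X,C,X'$ respectively, and $a',b',x',y'$ visit $C,X',C',X$. So the block and its mirror together contain each game of the edges $CX$, $C'X'$, $CC'$, $XX'$ exactly once. Every visitor of $C$ or $C'$ sees its two teams on consecutive days.

\medskip\noindent\textbf{Type-V:} This contains all games among four pairs $\{a,b\}$, $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. It has three pieces, played at three separate times. An entry is the host visited, and a dot is a home game.
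\[
\begin{array}{c|cccc|cccccc|cccc}
&\multicolumn{4}{c|}{\text{opening}}&\multicolumn{6}{c|}{\text{middle}}&\multicolumn{4}{c}{\text{closing}}\\\hline
a&\cdot&\cdot&1&3&\cdot&2&4&\cdot&\cdot&6&5&\cdot&\cdot&b\\
b&a&\cdot&\cdot&5&2&\cdot&\cdot&4&6&\cdot&3&1&\cdot&\cdot\\\hline
1&3&b&\cdot&\cdot&4&6&\cdot&5&\cdot&\cdot&\cdot&\cdot&a&2\\
2&\cdot&6&4&\cdot&\cdot&\cdot&5&\cdot&1&3&\cdot&a&b&\cdot\\\hline
3&\cdot&a&b&\cdot&6&\cdot&1&2&\cdot&\cdot&\cdot&4&\cdot&5\\
4&6&\cdot&\cdot&1&\cdot&3&\cdot&\cdot&a&b&2&\cdot&5&\cdot\\\hline
5&2&4&\cdot&\cdot&a&b&\cdot&\cdot&3&1&\cdot&6&\cdot&\cdot\\
6&\cdot&\cdot&5&2&\cdot&\cdot&b&a&\cdot&\cdot&1&\cdot&3&4
\end{array}
\]
Each of the teams $2,\dots,6$ visits $a$ and $b$ on consecutive days of one piece. On the first and last days of the middle piece, each pair has one team at home and one away.

Constraints 2 and 4 hold within each of these blocks and within each piece of Type-V.

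\medskip\noindent\textbf{Rounds:} In Type-I the teams $a,x,y$ make good trips, and only $b$ does not. We repair this by postponing one game. Let $G$ be a regular bipartite graph on a set of pairs, with one side $Z$ and with a chosen perfect matching called the \emph{frame}. The \emph{round} for $G$ is built as follows.
\begin{enumerate}\setlength\itemsep{-0.2em}
\item Split $G$ into levels, with the frame last.
\item Play the levels in order as Type-I super-matches. The pairs of $Z$ have role $\alpha$, and every team keeps its letter $a$, $b$, $x$ or $y$ throughout.
\item Move the games $b\to y$ of each level to the first day of the next level. Move those of the frame to the first day of the round.
\end{enumerate}
The last step changes no home-away sequence, and it does not put $b\to y$ next to $y\to b$. So Constraints 2 and 4 hold within a round. Outside the frame, $b$ now visits $x$ and $y$ on consecutive days. Thus \emph{in a feasible schedule, every game of a round that is not a game of its frame belongs to a good trip}. From now on a round counts as one block, whose roles begin and end like $\alpha$ and $\beta$.

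When a pair passes from one block to the next, there are two ways to join its two old sequences to its two new ones. Call a way \emph{safe} if it creates no three equal consecutive letters.

\begin{lemma}\label{lem:join}
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{-0.2em}
\item If the old sequences end with different letters and the new ones begin with different letters, there is a safe way.
\item If one role is $\alpha$, there is a safe way unless both sequences of the other role have $\sq{HH}$, or both have $\sq{AA}$, next to the junction.
\item If both roles are $\alpha$, both ways are safe.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), join unequal letters. A sequence of $\alpha$ has no doubled letter at either end, so three equal letters can only come from a doubled letter of the other role. This gives (iii). At each end $\alpha$ offers one $\sq H$ and one $\sq A$, so in (ii) each doubled letter can be joined to the opposite letter.
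\end{proof}

The exception in (ii) does not occur for any role in the five types above.

\section{Our Algorithm}\label{sec:alg}

The algorithm has an integer parameter $h$ with $1\le h\le n^{1/5}$. It uses only the distances, and needs neither coordinates nor the value of $p$.

\begin{algorithm}[h]
\caption{Schedule TTP-2 with parameter $h$}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the pairs and their radii.
\STATE Divide the pairs into special and ordinary ones, and number them (Section~\ref{sec:num}).
\STATE Split the edges between special pairs into levels (Section~\ref{sec:special}).
\STATE Form the rounds, giving each a frame of short edges (Section~\ref{sec:rounds}).
\STATE Put the levels and rounds in order (Section~\ref{sec:cal}), and join them safely as in Theorem~\ref{thm:feas}.
\end{algorithmic}
\end{algorithm}

\subsection{Numbering the Pairs}\label{sec:num}

Put $r=n/4$ and $\ell=\lceil\log_2r\rceil$. Let $k$ be the largest integer with $r/2^k\ge100(h^2+\ell)$, and let $s=\lceil r/2^k\rceil$. Then
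\[
100(h^2+\ell)\le s\le200(h^2+\ell)=O(n^{2/5}),
\]
and $1\le k<\ell$ for large $n$. The pairs are named $P_c,Q_c$ for $0\le c<r$. An index $c$ and its two pairs are \emph{special} if $c<s$, and \emph{ordinary} otherwise. An edge $P_cQ_e$ is called a \emph{cross edge}.

The $h$ pairs of largest radius are called \emph{far}, and are named $P_0,\dots,P_{h-1}$. The $2s-h$ pairs of smallest radius are called \emph{near}, and receive the other special names. Choose one team from each remaining pair, and compute a tour of these teams by doubling a minimum spanning tree. In the order of this tour, name the remaining pairs $P_s,Q_s,P_{s+1},Q_{s+1},\dots$.

\subsection{Levels for the Special Pairs}\label{sec:special}

All indices in this subsection are special. Start with the levels of the circle method,
\[
F_u=\{P_cP_e,\ Q_cQ_e:\ c\ne e,\ c+e\equiv u\}\ \cup\ \{P_cQ_c:\ 2c\equiv u\}\qquad(0\le u<s),
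\]
with congruences modulo $s$. They are disjoint perfect matchings, and they cover every edge that is not a cross edge. We build further levels $E_u$ and $E'_u$ for $0\le u\le2h$, to be played at the beginning and at the end of the season.

For $i<i'$ with $i+i'\le 2h$, a \emph{square on $i,i'$} consists of $P_i,P_{i'},Q_c,Q_e$, where $2h<c<e<s$ and $c+e=s+i+i'$. Its edges $P_iP_{i'}$ and $Q_cQ_e$ both lie in $F_{i+i'}$. Make the following reservations, never choosing the same pair $Q_c$ twice.
\begin{enumerate}[label=(\alph*)]
\item For each $i<h$ take a square on $i$ and $i'=2h-i$. Put $P_iQ_c,P_{i'}Q_e$ in $E_0$, and put $P_iQ_e,P_{i'}Q_c$ in $E'_0$. The square plays Type-V with $P_i=\{a,b\}$. The three pieces occupy its time in $E_0$, $F_{2h}$ and $E'_0$.
\item For each $i<i'<h$ take a square on $i,i'$, and let $u=i+i'$. Put $P_iQ_c,P_{i'}Q_e$ in $E_u$. Move $P_iP_{i'},Q_cQ_e$ from $F_u$ to $E'_u$, and put $P_iQ_e,P_{i'}Q_c$ in $F_u$ in their place. With $(C,X,C',X')=(P_i,Q_c,P_{i'},Q_e)$, the square plays Type-IV in $E_u$ and its mirror in $E'_u$.
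\item For each $i<h$ and $1\le u\le2i$ such that $P_i$ is not yet covered in $E_u$, take two pairs $Q_c,Q_e$ with $c,e>2h$. Put $P_iQ_c$ in $E_u$ as a Type-II block, and $P_iQ_e$ in $E'_u$ as a mirrored Type-II block, with $P_i=\{a,b\}$.
\end{enumerate}
Call the pairs that occur in (a)--(c) \emph{marked}. There are at most $4h+2h(2h-2)=4h^2$ of them. For each square there are at least $s/2-2h-1>4h^2$ disjoint candidates $\{c,e\}$, so the choices can be made greedily. Nothing is reserved in $E_u$ or $E'_u$ for $u\ge2h-1$.

Now complete the levels $E_u,E'_u$ one at a time to perfect matchings, using unused cross edges that do not join two marked pairs. In each level equally many $P$'s and $Q$'s are uncovered, at least $s-4h^2$ of each. At most $4h^2+4h+2$ cross edges are forbidden at any pair. So Hall's theorem applies. The added edges are played as Type-I, and a marked pair always takes role $\alpha$ in them.

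We now have $s+4h+2$ disjoint perfect matchings. The unused edges are cross edges and form a regular bipartite graph of degree $s-4h-3$. Split it into levels, and set $k+1$ of them aside as $\Phi_0,\dots,\Phi_k$. They will be parts of frames.

The level $F_{2h}$ lasts six days. Its edges outside the squares of (a) are played as Type-III. The remaining $2s-4h-k-5$ levels, which include the other $F_u$, are called \emph{plain}. They are played as Type-I with every far pair in role $\alpha$. This is possible because (b) has removed all edges between far pairs.

\subsection{The Rounds}\label{sec:rounds}

We define graphs $G_0,\dots,G_{\ell+1}$. All indices take part in $G_0,\dots,G_k$, and only ordinary indices take part in the others.

For $1\le j\le\ell$, the \emph{$j$-th digit} of an index $c$ is $\lfloor2^jc/r\rfloor \bmod 2$. For $j=0$ and $j=\ell+1$ all digits are $0$. The special indices are exactly those whose digits $1,\dots,k$ are all $0$. Distinct indices differ in some digit, since $2^\ell\ge r$. The side $Z$ of $G_j$ contains $P_c$ if the $j$-th digit of $c$ is $0$, and $Q_c$ if it is $1$. A \emph{class} of $G_j$ is a nonempty set consisting of all participating indices with a given $j$-th digit. A cross edge within a class joins the two sides.

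Every class has at least $r/3-s$ ordinary indices. Indeed, for $1\le j\le\ell$ the fractional parts of $2^{j-1}c/r$ are evenly distributed over the multiples of $1/g$, where $g=r/\gcd(r,2^{j-1})\ge2$. So each digit occurs at least $r/3$ times.

Put
\[
q_j=\lfloor r/2^j\rfloor,\qquad t_1=\sum_{j=k+1}^{\ell}(q_j+3),\qquad t_2=2s-k-3-t_1 .
\]
Then $s\le t_1\le s+3\ell$, and hence $2h+1\le t_2\le s$. Call a cross edge $P_cQ_e$ \emph{available} if $c\neq e$, at least one of $c,e$ is ordinary, and it has not been used. We proceed in four steps.
\begin{enumerate}
\item \emph{Frames.} For $j=0,\dots,\ell+1$, list the ordinary indices of each class of $G_j$ in increasing order. Cut the list into runs of between $2(\ell+2)$ and $4(\ell+2)$ indices. In each run, match the $P$'s to the $Q$'s by available edges. At most $\ell+2$ edges of the run are unavailable at any pair, so Hall's theorem applies. These edges, together with $\Phi_j$ if $j\le k$, are the frame of $G_j$.

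\item \emph{The graphs $G_1,\dots,G_\ell$.} Put $P_cP_e$ and $Q_cQ_e$ in $G_j$ whenever $c,e$ take part and first differ in digit $j$. For fixed $c$, these $e$ are the integers of a half-open interval of length $r/2^j$, so there are $q_j$ or $q_j+1$ of them.

In a class, let $D$ be the set of indices for which this number is $q_j$. Split the rest of the class into two nearly equal parts $D_1,D_2$. Add to $G_j$ a perfect matching of available edges on the pairs indexed by $D\cup D_1$, and then another on those indexed by $D\cup D_2$. With its frame, $G_j$ is now regular of degree $q_j+3$.

\item \emph{The graph $G_{\ell+1}$.} Add to its frame $t_2-1$ perfect matchings of available edges on the ordinary pairs.

\item \emph{The graph $G_0$.} Add to its frame all edges that are still available.
\end{enumerate}
In steps 2 and 3 each side of a matching has $\Omega(n)$ pairs, while only $O(s)=o(n)$ cross edges are unavailable at any pair. So Hall's theorem applies for large $n$.

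The only edges left are the $P_cQ_c$ with $c$ ordinary. They are played as Type-III.

It remains to see that $G_0$ is regular. Outside $G_0,\dots,G_k$, an ordinary pair has $t_1+t_2+1$ edges and a special pair has $2s-1-(k+1)$ edges. These numbers are equal. Since $G_1,\dots,G_k$ are regular, so is $G_0$.

\subsection{The Calendar}\label{sec:cal}

The season has three parts. Special and ordinary pairs meet each other only in the second.
\begin{center}
\begin{tabular}{l|l|l}
&Ordinary pairs&Special pairs\\\hline
First $4t_1$ days&rounds for $G_{k+1},\dots,G_\ell$&$E_0,\dots,E_{2h}$, then $t_1-2h-1$ plain levels\\\hline
Second part&\multicolumn{2}{c}{rounds for $G_0,\dots,G_k$}\\\hline
Last $4t_2+6$ days&round for $G_{\ell+1}$,&$F_{2h}$, then $t_2-2h-1$ plain levels,\\
&then the Type-III blocks&then $E'_{2h},\dots,E'_0$
\end{tabular}
\end{center}
This uses $t_1+t_2-4h-2=2s-4h-k-5$ plain levels, which is all of them.

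\section{Examples of Scheduling with Our Algorithm}

A complete output is too large to print, so we show its two main parts.

\subsection{A Round with Two Levels}

Take $P_i=\{a_i,b_i\}$ and $Q_i=\{x_i,y_i\}$ for $i=0,1$. Let the first level be $\{P_0Q_0,P_1Q_1\}$ and let the frame be $\{P_0Q_1,P_1Q_0\}$. The teams with subscript $0$ visit the following hosts, and the other teams are symmetric.
\[
\begin{array}{c|cccc|cccc}
a_0&\cdot&y_0&x_0&\cdot&\cdot&y_1&x_1&\cdot\\
b_0&y_1&\cdot&\cdot&x_0&y_0&\cdot&\cdot&x_1\\
x_0&a_0&b_0&\cdot&\cdot&a_1&b_1&\cdot&\cdot\\
y_0&\cdot&\cdot&b_0&a_0&\cdot&\cdot&b_1&a_1
\end{array}
\]
Only the first and last games of $b_0$ lie outside good trips. The same is true in a round of any length.

\subsection{The Opening Levels for $h=3$}

The table gives the type played by each far pair.
\begin{center}
\begin{tabular}{c|ccccccc}
&$E_0$&$E_1$&$E_2$&$E_3$&$E_4$&$E_5$&$E_6$\\\hline
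$P_0$&V&IV with $P_1$&IV with $P_2$&I&I&I&I\\
$P_1$&V&IV with $P_0$&II&IV with $P_2$&I&I&I\\
$P_2$&V&II&IV with $P_0$&IV with $P_1$&II&I&I
\end{tabular}
\end{center}
Team $a$ of $P_i$ changes from $\sq{HHAA}$ to $\sq{HAAH}$ after $E_{2i}$. Two far pairs meet when one has changed and the other has not.

\section{Proof of Results}

In Theorems~\ref{thm:feas}--\ref{thm:spread}, $n$ is a multiple of $4$ larger than an absolute constant.

\begin{theorem}\label{thm:feas}
Algorithm~\ref{alg} computes a feasible schedule in deterministic polynomial time. In this schedule, the only one-day trip of a team in a far pair is its visit to its partner.
\end{theorem}
\begin{proof}
Every edge between pairs was assigned exactly once. Every pair lies in exactly one block of Type-III or Type-V, where its two teams meet each other. So Constraint 1 holds, and by the calendar each team plays once a day.

The two games between two teams lie in one block or round, or in a Type-IV block and its mirror, or in two pieces of a Type-V block. In the last two cases other levels lie between them. So Constraint 2 holds. Constraint 3 only prescribes how travel is counted. It remains to secure Constraint 4 at the junctions.

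Consider a far pair $P_i=\{a,b\}$. In $E_0,\dots,E_{2i}$ its sequences are $\sq{HHAA}$ and $\sq{AHHA}$. In $E'_{2i},\dots,E'_0$ they are the mirrored ones. This agrees with reservation (b), since $2i<i+i'<2i'$. In all other blocks, apart from the middle piece of Type-V, the pair has role $\alpha$. Give the sequence $\sq{HAAH}$ of $\alpha$ to $a$ before the middle piece and to $b$ after it, as Type-IV and its mirror require. The complete sequences are then
\begin{align*}
a:&\quad(\sq{HHAA})^{2i+1}\,(\sq{HAAH})^{+}\ \sq{HAAHHA}\ (\sq{AHHA})^{+},\\
b:&\quad(\sq{AHHA})^{+}\ \sq{AHHAAH}\ (\sq{HAAH})^{+}\,(\sq{AAHH})^{2i+1},
\end{align*}
where $+$ means one or more repetitions. They satisfy Constraint 4. Their only isolated away games are $b\to a$ on the first day and $a\to b$ on the last day.

Now consider any other pair. If it is unmarked, Lemma~\ref{lem:join}(i) applies at each of its junctions. If it is marked, each of its reserved blocks in the levels $E_u,E'_u$ is adjacent only to blocks in which it has role $\alpha$, and Lemma~\ref{lem:join}(ii) applies there. Part (i) applies at its other junctions. So we can decide, block by block in order of time, which of its two teams takes which sequence.

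One further condition must be met. The names of the two teams have to agree between a Type-IV block and its mirror, and between the three pieces of a Type-V block. A marked pair has role $\alpha$ on both sides of the junction between $E_{2h-1}$ and $E_{2h}$, and of the junction between $E'_{2h}$ and $E'_{2h-1}$. By Lemma~\ref{lem:join}(iii), at either junction we may exchange its two teams for the rest of the season. The first junction lets us match the middle piece with the opening piece. The second lets us match the closing piece, or the mirror.

All steps use only matchings, spanning trees and greedy choices, so the running time is polynomial.
\end{proof}

\begin{theorem}\label{thm:add}
In any metric instance, let $V_h$ be the set of teams in far pairs, and let $\tau$ be the length of a shortest tour through all other teams. The total travel in the schedule of Algorithm~\ref{alg} is at most
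\[
\LB+\sum_{x\in V_h}\rho_x+O(\tau\log^2n)+O\!\left(\frac{(h^4+\log^2n)\,\Delta}{n}\right).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:bad} it suffices to bound the links of bad trips. The link of a trip is no longer than the sum of the distances from the traveling team to its hosts. All games between special and ordinary teams are played in rounds and outside frames, so they belong to good trips.

\emph{Ordinary teams.} Their bad trips use only games of frames and of Type-III blocks. The tour of Section~\ref{sec:num} has length at most $2\tau$. The ordinary pairs form a minimum perfect matching of the ordinary teams, so their total length is at most $\tau/2$. Add to the tour a detour from each chosen team to its partner and back. This gives a walk of length at most $3\tau$ that visits all ordinary teams in order of index.

The runs of one class lie on disjoint parts of this walk, so their diameters add up to at most $3\tau$. Each run contains $O(\ell)$ frame games, and there are at most $2(\ell+2)$ classes in all. So the frames contribute $O(\ell^2\tau)$. The Type-III blocks also lie on disjoint parts of the walk, and contribute $O(\tau)$.

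\emph{Far teams.} Each near pair has radius at most $\Delta/(n/2-2s)$, so any two near teams are within $O(\Delta/n)$ of each other. A far team visits its partner, the other far pairs and the ordinary pairs in good trips. By Theorem~\ref{thm:feas}, each of its bad trips therefore has two hosts, both near. There are $O(hs)$ such trips in all, and each link has length $O(\Delta/n)$.

\emph{Near teams.} The games between near teams contribute $O(s^2\Delta/n)$. A far pair always plays as $\{a,b\}$ in Types I, II and V, and as $C$ or $C'$ in Type-IV. The games moved within rounds are never hosted by it. So its visitors come on consecutive days, with a single exception: team $1$ of its Type-V block. The two games of that team contribute at most
\[
d(1,a)+d(1,b)\le\rho_a+\rho_b+O(\Delta/n).
\]
Adding the contributions and using $s=O(h^2+\log n)$ proves the theorem.
\end{proof}

The next estimate is a variant of the classical bounds on tours through points of a cube \cite{Few}.

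\begin{lemma}\label{lem:tour}
In an instance of dimension at most $p$, any set of teams with $\rho_x\le R$ has a tour of length $O\big(p\,\Delta\,(R/\Delta)^{1/p}\big)$.
\end{lemma}
\begin{proof}
Suppose $N\ge1$ of the teams have $R'/2<\rho_x\le R'$. Then $N\le2\Delta/R'$. Repeatedly join the two closest of them and delete one of the two. Join the last team to $o$. This gives a tree of length at most
\[
R'+4R'\sum_{i=2}^Ni^{-1/p}\le9R'N^{1-1/p}\le18\,\Delta\,(R'/\Delta)^{1/p}.
\]
Sum this over $R'=R,R/2,R/4,\dots$, using $\sum_{j\ge0}2^{-j/p}=O(p)$. Teams with $\rho_x=0$ are joined to $o$ at no cost. Doubling the edges and shortcutting gives the tour.
\end{proof}

\begin{theorem}\label{thm:main}
On instances of dimension at most $p$, Algorithm~\ref{alg} with $h=\lfloor n^{1/5}\rfloor$ has total travel at most
\[
\left(1+\frac1{2n}+O\!\left(p\,n^{-1-1/(5p)}\log^2n\right)\right)\LB .
\]
\end{theorem}
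\begin{proof}
Since $d(x,y)\ge\rho_x-\rho_y$,
\[
\LB\ \ge\ 2\sum_{x\in V_h}\sum_{y\notin V_h}d(x,y)\ \ge\ 2(n-2h)\sum_{x\in V_h}\rho_x-4h\Delta .
\]
With $\Delta\le\LB/n$ this gives $\sum_{x\in V_h}\rho_x\le\big(\frac1{2n}+O(h/n^2)\big)\LB$. Every team outside $V_h$ has $\rho_x\le\Delta/h$, so Lemma~\ref{lem:tour} gives $\tau=O(p\,h^{-1/p}\Delta)$. The last term in Theorem~\ref{thm:add} is $O(n^{-1/5}\Delta)$. Substituting these estimates, and using $\Delta\le\LB/n$ again, proves the theorem.
\end{proof}

\begin{theorem}\label{thm:spread}
Suppose an instance has dimension at most $p$, and its largest distance is $\sigma$ times the average distance between distinct teams. Then Algorithm~\ref{alg} with $h=1$ has total travel at most
\[
\left(1+O\!\left(p\,\sigma^{1/p}\,n^{-1-1/p}\log^2n\right)\right)\LB .
\]
\end{theorem}
\begin{proof}
Let $R=\max_x\rho_x$, so that $\Delta/n\le R\le\Delta$. By Theorem~\ref{thm:add} and Lemma~\ref{lem:tour}, the travel exceeds $\LB$ by $O\big(p\,\Delta\,(R/\Delta)^{1/p}\log^2n\big)$. The triangle inequality through $o$ gives $W_t\le(n-1)\Delta$, so the average distance is at most $2\Delta/n$. Hence $R/\Delta\le2\sigma/n$. Now use $\Delta\le\LB/n$.
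\end{proof}

Running the algorithm for both values of $h$ and keeping the better schedule gives both guarantees. We finish by showing how close they are to the limit of what $\LB$ can certify.

\begin{theorem}\label{thm:tight}
For every $n$ divisible by $4$ there is an instance on a line whose optimum is at least $\big(1+\frac1{2(n-2)}\big)\LB$. There is also an instance in the plane with $\sigma=O(1)$ whose optimum is at least $\big(1+\Omega(n^{-3/2})\big)\LB$.
\end{theorem}
\begin{proof}
We first show that in any feasible schedule, for any pair $\{a,b\}$, some link has exactly one end in the pair. Suppose not. Then $a$ visits $b$ in a one-day trip, say on day $t$. Choose $\varepsilon=\pm1$ so that $t+\varepsilon$ is a day of the season. On that day $a$ hosts a team $z$, and $z\ne b$ by Constraint 2. The link of this trip of $z$ contains $a$, so it is $ab$. As $b$ hosts $a$ on day $t$, team $z$ visits $b$ on day $t+2\varepsilon$. By Constraint 4, team $b$ makes a one-day trip on day $t+\varepsilon$. Its host is not $a$, which is a contradiction.

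For the first instance, put two teams at the point $1$ and all others at $0$. Then $W_m=0$ and $\LB=4(n-2)$. The total travel is $\LB$ plus the length of all links, so it exceeds $\LB$. It is an even integer, so it is at least $\LB+2$.

For the second, put two teams at each of $n/2$ distinct points of a square integer grid of side $O(\sqrt n)$. Then $W_m=0$, $\sigma=O(1)$ and $\LB=O(n^{5/2})$. A link touches at most two pairs, so at least $n/4$ trips have links of length at least $1$. The optimum is therefore at least $\LB+n/4$.
\end{proof}

\section{Conclusion}

For $n$ divisible by $4$ and venues in a space of fixed dimension, TTP-2 can be approximated within $1+\frac1{2n}+o(\frac1n)$. Theorems~\ref{thm:main} and~\ref{thm:tight} also show that this is the largest possible ratio of the optimum to $\LB$ in that setting, up to the lower-order term. The term $\frac1{2n}$ comes from a small number of remote pairs. When the largest distance is comparable to the average distance, that term is absent.

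\section{Scope of Future Work}

Our levels need an even number of pairs, so the case $n\equiv2\pmod4$ requires another construction. We have not tried to reduce the constants, and it would be useful to test rounds with short frames on small leagues. Finally, we do not know whether the factor $1+o(1/n)$ is achievable on all planar instances. By Theorem~\ref{thm:tight}, a proof would need a lower bound stronger than $\LB$.

\end{document}
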